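# A short proof of the functional central limit theorem for superefficient estimators of future conditional hazards

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bagkavos et al. (2025) study a two-step kernel estimator of the future hazard given the present value of a one-dimensional, time-homogeneous, high-quality marker. Their main theorem asserts convergence to a Gaussian process at the parametric rate. We give a shorter proof, which writes the estimation error as one empirical process evaluated at the first-step estimator and controls that estimator by variance bounds alone. The proof covers interior marker values, Lipschitz kernels and two different undersmoothing bandwidths, under the original assumptions read with bounds that are uniform in time. The printed statement needs two amendments. First, we require the at-risk indicator to have a finite expected number of jumps. This is automatic under right censoring and left truncation, and an example shows that the theorem is false if the requirement is simply omitted. Second, the limiting covariance, which we express through the local time of the marker, contains a density factor and cross terms that are missing from the printed formula.

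*Some key words:* Bracketing; Counting process; Dynamic prediction; Kernel hazard estimation; Local time.

## 1. INTRODUCTION

This paper concerns the prediction of an individual's hazard $t$ time units ahead from the current value of a marker. Suppose that the hazard depends on the marker only, and that the marker has time-homogeneous transitions. One can then estimate the hazard as a function of the marker, as in Nielsen & Linton (1995), and average this estimate over the marker values recorded $t$ time units after visits to the level of interest. Building on Nielsen (1999), Nielsen (2000) proposed this estimator and found that it attains the rate $n^{-1/2}$ for fixed $t$. Its analysis leads to stochastic integrals with non-predictable integrands, which Mammen & Nielsen (2007) treated in the pointwise case.

Theorem 1 of Bagkavos et al. (2025) gives weak convergence as a process in $t$ and is the basis of their confidence bands. We know of no other proof of this result. Sandqvist (2026) remarks on the technical demands of the analysis and establishes consistency for a different estimator. Throughout, section and equation numbers of Bagkavos et al. refer to the 2024 manuscript version with its supplementary material.

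The original proof splits the error into two leading terms and three remainders. It uses exponential moments of occupation times, Bernstein's inequality, uniform rates for one- and two-dimensional kernel estimators, including a rate in Hölder norm, and an entropy bound for the non-predictable integral. A separate moment argument is then given for tightness of the leading terms. The proof is written for equal bandwidths and boundary-corrected kernels.

Our proof starts from the observation that the original bandwidth condition $nb_1^3\to\infty$ keeps the derivative of the first-step estimator bounded in $L^2$. Adding variances is enough to see this. The estimator therefore lies in a fixed Sobolev ball with probability tending to one, and can be treated as the index of an empirical process. A single application of the bracketing central limit theorem then handles both leading terms, the denominator and the effect of using the data twice. The exponential bounds, the uniform rates and the two-dimensional kernel estimator are not needed, and every martingale integrand is a deterministic function of the marker. The argument applies directly to the uncorrected estimator with unequal bandwidths.

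The individual devices are known. Estimated functions were used as indices of empirical processes by Andrews (1994) and van der Vaart & Wellner (2007), among others. Parametric rates for kernel estimators in continuous time appear in Castellana & Leadbetter (1986) and Bosq (1997); for the role of local time see van der Vaart & van Zanten (2005). Mean-square constructions of local time are classical (Geman & Horowitz, 1980). From Bagkavos et al. (2025) we take the form of the two leading terms and the moment computation over ordered time points, a method that goes back to Kac (1949). We prove the version of that computation that we need, and use none of their lemmas.

## 2. MODEL FORMULATION

For $i=1,\ldots,n$ we observe processes $(N_i,X_i,Z_i)$ on $[0,T]$, generating a right-continuous filtration $\mathcal F_s$. The counting process $N_i$ has at most one jump, at the observed event. The predictable process $Z_i$ equals 1 while the individual is at risk and 0 otherwise. The marker $X_i$ is real-valued, predictable and càdlàg. We write $(N,X,Z)$ for a generic individual, and put $Z(u)=0$ and $X(u)=X(T)$ for $u>T$.

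Fix $0<\delta_T<T/2$ and let $I=[\delta_T,T-\delta_T]$. Let $\gamma(s)=E\{Z(s)\}$ and $\gamma(t,s)=E\{Z(s)Z(s+t)\}$. Denote by $f(s,x)$ the density of $X(s)$ given $Z(s)=1$, and by $f(s,u,x,z)$ the density of $\{X(s),X(u)\}$ given $Z(s)=Z(u)=1$. Define

$$
e(x)=\int_0^T\gamma(s)f(s,x)\,ds,\qquad q(t,x,z)=\int_0^{T-t}\gamma(t,s)f(s,s+t,x,z)\,ds,
$$

and $\Gamma(t,x)=\int q(t,x,z)\,dz$. The following are the parts of the assumptions of Bagkavos et al. (2025) that we use, with their numbering.

**[A1]** The individuals are independent and identically distributed, and $M(t)=N(t)-\int_0^t\alpha\{X(s)\}Z(s)\,ds$ is a martingale.

**[A2]** Given $\mathcal F_s$ and $Z(s)=Z(s+t)=1$, the law of $X(s+t)$ is $Q_t\{X(s),\cdot\}$, where $Q_t$ does not depend on $s$.

**[A3]** The marker takes values in a compact interval $A$, and $x_*$ is an interior point of $A$. The functions

$$
\alpha(x),\qquad f(s,x),\qquad \int_Af(s,u,x,z)\,dz,\qquad \int_A\alpha(z)f(s,u,x,z)\,dz
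$$

and their first two derivatives in $x$ are continuous in $x$ and uniformly bounded. The density $f(s,u,x,z)$ is continuous in $(x,z)$ for $0<s<u<T$. For $t\in I$, the density $f(s,s+t,x,z)$ is bounded and Lipschitz in $t$, uniformly in the other arguments.

**[A4]** The functions $\gamma(s)$ and $\gamma(t,s)$ are continuous, and the latter is Lipschitz in $t\in I$, uniformly in $s\le T-t$. Moreover, $\inf_Ae>0$ and $\inf_{t\in I}\Gamma(t,x_*)>0$.

**[A5]** The kernel $K$ is a Lipschitz probability density on $\mathbb R$ with mean zero and support in $[-1,1]$. The bandwidths satisfy $nb_1^4\to0$, $nb_2^4\to0$ and $nb_1^3\to\infty$.

**[A6]** There is an integrable function $\kappa$ on $(0,T]$ such that, for all sufficiently small $\delta>0$ and all $s,t,x$,

$$
\mathrm{pr}\{|X(s+t)-X(s)|\le\delta,\ Z(s+t)=1\mid X(s)=x,\ Z(s)=1\}\le\delta\kappa(t).
$$

**[A7]** For $u,v\in[\delta_T,T]$, $E\{|X(u)-X(v)|^4\}\le C|u-v|^2$.

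This list spells out three points that the original wording leaves implicit. The bounds in [A3] are uniform in time, as they are taken to be in their Lemma B2 and their proof of (B13). The joint density is continuous for all $0<s<u<T$, because their smoothness condition is imposed on $[\delta_T,T-\delta_T]$ and $\delta_T$ is arbitrary in their theorem. The kernel, which they describe as continuously differentiable with bounded support, is a density with mean zero, in line with their bias of order $b^2$. Our bandwidth conditions include theirs, namely $b_j=c_jn^{-\rho_j}$ with $1/4<\rho_j<1/3$, and put no lower bound on $b_2$.

We also need a condition on the paths of the exposure process.

**[A8]** The total variation $V$ of $Z$ has finite expectation.

Under right censoring and left truncation, $V\le2$. Proposition 1 below describes the relation of [A8] to the other assumptions.

The target is the future conditional hazard $h_x(t)=\int\alpha(z)\,Q_t(x,dz)$. By [A2], its version that is continuous at $x_*$ satisfies

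$$
\Gamma(t,x)h_x(t)=\int_A\alpha(z)q(t,x,z)\,dz. \tag{1}
$$

We write $h=h_{x_*}$. With $K_b=b^{-1}K(\cdot/b)$, the estimators are

$$
\hat\alpha_i(z)=\frac{\sum_{k\ne i}\int_0^TK_{b_1}\{z-X_k(s)\}\,dN_k(s)}{\sum_{k\ne i}\int_0^TK_{b_1}\{z-X_k(s)\}Z_k(s)\,ds}, \tag{2}
$$

$$
\hat h(t)=\frac{\sum_i\int_0^T\hat\alpha_i\{X_i(s+t)\}Z_i(s+t)Z_i(s)K_{b_2}\{x_*-X_i(s)\}\,ds}{\sum_i\int_0^TZ_i(s+t)Z_i(s)K_{b_2}\{x_*-X_i(s)\}\,ds}. \tag{3}
$$

## 3. ASYMPTOTIC THEORY

In (3), time is weighted by the random measure

$$
L_b(ds)=k_b(s)\,ds,\qquad k_b(s)=Z(s)K_b\{x_*-X(s)\},
$$

with $b=b_2$. Lemma 1 shows that $L_b$ converges as $b\to0$ to a random measure $L$, the local time of the marker at $x_*$ while the individual is at risk. Put $g_t(z)=q(t,x_*,z)/e(z)$ and

$$
\psi_1(t)=\int_0^Tg_t\{X(s)\}\,dM(s),\qquad \psi_2(t)=\int_0^T[\alpha\{X(s+t)\}-h(t)]Z(s+t)\,L(ds).
$$

**THEOREM 1.** *Under [A1]–[A8], the process $n^{1/2}(\hat h-h)$ converges weakly in $\ell^\infty(I)$ to a tight, centred Gaussian process with covariance*

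$$
\Sigma(t_1,t_2)=\frac{E[\{\psi_1(t_1)+\psi_2(t_1)\}\{\psi_1(t_2)+\psi_2(t_2)\}]}{\Gamma(t_1,x_*)\Gamma(t_2,x_*)}. \tag{4}
$$

The complete proof is in Sections S.1–S.3. This is Theorem 1 of Bagkavos et al. (2025), where the normalization is misprinted as $n^{-1/2}$, with two amendments.

The first concerns the covariance. Formula (4) is the limiting covariance of their leading terms, but it differs from the closed form in their Section B.7. Section S.4 shows that the closed form has to be corrected.

The second is [A8]. If the constant in [A4] is understood to be independent of $\delta_T$, then [A8] costs nothing. If it may depend on $\delta_T$, then some additional condition is unavoidable.

**PROPOSITION 1.** *(a) If [A4] holds for all $\delta_T$ with a common Lipschitz constant, then Theorem 1 holds without [A8].*

*(b) There is a model with $T=5$ that satisfies [A1]–[A7] for every $\delta_T$ and has $V<\infty$ almost surely, but in which $n^{1/2}(\hat h-h)$ has no tight Gaussian limit in $\ell^\infty(I)$ for any $\delta_T\le2$.*

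The proposition is proved in Section S.5 and plays no part in the proof of Theorem 1.

## 4. CONCLUSION

The two smoothing steps have different roles. The second approximates a local time, which has finite variance, so its bandwidth only has to be small enough to remove the bias. The first has to deliver a consistent estimator with a derivative bounded in $L^2$, and this is where the lower bound on $b_1$ enters. We have not revisited the bootstrap theorem of Bagkavos et al. (2025) or their remarks on boundary values of $x_*$.

## SUPPLEMENTARY MATERIAL

### S.1. Basic definitions and outline of the proof

The letters $c$ and $C$ denote positive constants that may change from line to line, and bandwidths are assumed small. We write $\mathbb P_n$ for the average over the sample and $P$ for expectation over a generic individual, with any estimated function held fixed. The norms $\|\cdot\|_p$ refer to Lebesgue measure on $A$. Outer probability is used where necessary.

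For a bounded function $\phi$ on $A$, let

$$
U_n(t,\phi)=\int_0^T\phi\{X(s+t)\}Z(s+t)\,L_{b_2}(ds).
$$

Its mean is

$$
PU_n(t,\phi)=\int_A\phi(z)q_n(t,z)\,dz,\qquad q_n(t,z)=\int K_{b_2}(x_*-x)q(t,x,z)\,dx. \tag{5}
$$

By [A3] and [A4], for $t\in I$ the function $q$ is bounded, continuous in $(x,z)$ and uniformly Lipschitz in $t$.

Let $\hat\alpha$ be the estimator (2) with no individual left out. Define

$$
\hat e(z)=\mathbb P_n\int_0^TK_{b_1}\{z-X(s)\}Z(s)\,ds,\qquad \hat m(z)=\mathbb P_n\int_0^TK_{b_1}\{z-X(s)\}\,dM(s),
$$

and $e_n(z)=E\{\hat e(z)\}=\int_AK_{b_1}(z-y)e(y)\,dy$. Finally, let

$$
a_n(t)=\int_0^Tg_{n,t}\{X(s)\}\,dM(s),\qquad g_{n,t}(y)=\int_AK_{b_1}(z-y)\frac{q_n(t,z)}{e_n(z)}\,dz,
$$

$$
\xi_n(t,\phi)=U_n(t,\phi)+a_n(t),\qquad \mathbb W_n=n^{1/2}(\mathbb P_n-P)\xi_n.
$$

With $\hat\Gamma(t)=\mathbb P_nU_n(t,1)$, we shall show that, uniformly in $t\in I$,

$$
n^{1/2}\hat\Gamma(t)\{\hat h(t)-h(t)\}=\mathbb W_n\{t,\hat\alpha-h(t)\}+o_P(1). \tag{6}
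$$

Lemma 1 treats $L_b$, Lemma 2 treats $\hat\alpha$, and Lemma 3 gives the weak convergence of $\mathbb W_n$. We use three textbook results.

**(T1)** *Bracketing central limit theorem* (van der Vaart, 1998, Theorem 19.28 and Lemma 18.15). Let $(\Theta,\rho)$ be totally bounded. Let $\xi_n(\theta)$, $\theta\in\Theta$, be measurable functions of one observation, with envelopes whose fourth moments are bounded in $n$. Suppose that, for every sequence $\delta_n\downarrow0$:

1. the covariance functions of $\xi_n$ converge pointwise;
2. $\sup_{\rho(\theta_1,\theta_2)<\delta_n}P\{\xi_n(\theta_1)-\xi_n(\theta_2)\}^2\to0$;
3. $\int_0^{\delta_n}\{\log\mathcal N_n(\varepsilon)\}^{1/2}d\varepsilon\to0$, where $\mathcal N_n(\varepsilon)$ is the least number of brackets of $L^2(P)$-size $\varepsilon$ that cover $\{\xi_n(\theta):\theta\in\Theta\}$.

Then $n^{1/2}(\mathbb P_n-P)\xi_n$ converges weakly in $\ell^\infty(\Theta)$ to a tight, centred Gaussian process with the limiting covariance. The paths of the limit are uniformly continuous for its standard deviation semimetric.

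**(T2)** *Entropy of a Sobolev ball* (van der Vaart, 1998, Example 19.10). For fixed $C_1$, let $\Phi$ be the set of absolutely continuous functions on $A$ with $\|\phi\|_\infty\le C_1$ and $\|\phi'\|_2\le C_1$. Then $\Phi$ contains an $\varepsilon$-net for $\|\cdot\|_\infty$ with at most $\exp(C/\varepsilon)$ elements.

**(T3)** *Kolmogorov's criterion* (Revuz & Yor, 1999, Theorem I.2.1). A càdlàg process satisfying [A7] obeys $|X(u)-X(v)|\le H|u-v|^{1/5}$ on $[\delta_T,T]$, where $E(H^4)<\infty$.

### S.2. Preliminary results

Let $\eta_b=L_b[0,T]$ and $\omega_b(\delta)=\sup_vL_b[v,v+\delta]$.

**LEMMA 1.** *Uniformly in small $b$,*

$$
E\{\omega_b(\delta)^2\}\le C\int_0^\delta\kappa(t)\,dt,\qquad E(\eta_b^4)\le C. \tag{7}
$$

*There is a finite, atomless random measure $L$ on $[0,T]$ such that $\int\chi\,dL_b\to\int\chi\,dL$ in $L^2(P)$ as $b\to0$, for every bounded measurable process $\chi$ whose paths have at most countably many discontinuities.*

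*Proof.* We have $E\{k_b(s)\}\le C$ because $f(s,x)$ is bounded. Also $k_b\le C/b$, and $k_b(s)k_b(u)\ne0$ forces $|X(u)-X(s)|\le2b$. Hence [A6] gives

$$
E\{k_b(s)k_b(u)\}\le C\kappa(u-s)\qquad(s<u). \tag{8}
$$

The first bound in (7) follows, since $\omega_b(\delta)^2\le\iint_{|u-s|\le\delta}k_b(s)k_b(u)\,ds\,du$.

For the second bound we need a conditional form of (8). By [A2], the left side of [A6] equals

$$
Q_t(x,[x-\delta,x+\delta])\,\mathrm{pr}\{Z(s+t)=1\mid X(s)=x,\ Z(s)=1\}.
$$

Multiplying [A6] by $\gamma(s)f(s,x)$ and integrating over $s\le T-t$ gives, for almost every $x$,

$$
\Gamma(t,x)\,Q_t(x,[x-\delta,x+\delta])\le\delta\kappa(t)e(x).
$$

The functions $e-\Gamma(t,\cdot)$ are nonnegative and uniformly Lipschitz. Their integrals, $\int_0^T\gamma(s)\,ds-\int_0^{T-t}\gamma(t,s)\,ds$, tend to zero as $t\to0$. They therefore tend to zero uniformly, and $\Gamma(t,\cdot)\ge e/2$ for $t\le t_0$, say. By [A2] again,

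$$
k_b(s)E\{k_b(s+t)\mid\mathcal F_s\}\le Cb^{-1}k_b(s)\,Q_t\bigl(X(s),[X(s)-2b,X(s)+2b]\bigr)\le C\kappa(t)k_b(s)
$$

for $0<t\le t_0$. If $J$ is an interval of length at most $t_0$, conditioning three times yields

$$
E\{L_b(J)^4\}=24\int_{s_1<\cdots<s_4,\ s_j\in J}E\Big\{\prod_{j=1}^4k_b(s_j)\Big\}\,ds_1\cdots ds_4\le C\Big(\int_0^T\kappa\Big)^3.
$$

Finitely many such intervals cover $[0,T]$, which proves (7).

Now let $J$ be any interval. For $0<s<u<T$, continuity of the joint density gives

$$
E\{k_b(s)k_{b'}(u)\}\to\gamma(u-s,s)f(s,u,x_*,x_*)\qquad(b,b'\to0).
$$

Let $\lambda$ be twice the integral of this limit over $s<u$ in $J$. By (8) and dominated convergence, $E\{L_b(J)^2\}\to\lambda<\infty$. By Fatou's lemma, $\liminf E\{L_b(J)L_{b'}(J)\}\ge\lambda$. Expanding the square shows that $L_b(J)$ is Cauchy in $L^2(P)$.

Every sequence $b\to0$ thus has a subsequence along which $L_b[0,v]$ converges almost surely for all $v\in T\mathbb Q\cap[0,T]$, to limits that do not depend on the sequence. These limits are nondecreasing in $v$. They are uniformly continuous in $v$ by Fatou's lemma and the first bound in (7). They therefore define an atomless measure $L$, and $L_b\to L$ weakly, almost surely, along the subsequence. The discontinuities of $\chi$ form an $L$-null set, so $\int\chi\,dL_b\to\int\chi\,dL$ in probability. The fourth-moment bound upgrades this to convergence in $L^2(P)$. ∎

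**LEMMA 2.** *We have $e_n\ge c$ on $A$. For a constant $C_0$, the error $\Delta=\hat\alpha-\alpha$ satisfies*

$$
\|\Delta\|_\infty=o_P(1),\qquad \|\Delta'\|_2\le C_0+o_P(1), \tag{9}
$$

$$
\|\Delta-\hat m/e_n\|_1=o_P(n^{-1/2}),\qquad \max_i\|\hat\alpha_i-\hat\alpha\|_\infty=o_P(n^{-1/2}). \tag{10}
$$

*Proof.* Write $b=b_1$. The kernel has positive mass on both $[-1,0]$ and $[0,1]$, so $e_n\ge c$ by [A4]. From the definitions,

$$
\hat e\Delta=\hat m+\hat d,\qquad \hat d(z)=\mathbb P_n\int_0^TK_b\{z-X(s)\}[\alpha\{X(s)\}-\alpha(z)]Z(s)\,ds. \tag{11}
$$

Here $\hat m$ has mean zero, and $\hat d$ has mean $d_n(z)=\int_AK_b(z-y)\{\alpha(y)-\alpha(z)\}e(y)\,dy$.

Each of $\hat m$, $\hat e$ and $\hat d/b$ is an average of $n$ independent terms $\int w(z,y)\,\mu(dy)$. In each case $\mu$ is a random signed measure of total variation at most $C$, and

$$
w(z,y)=0\ \text{ for }|z-y|>b,\qquad |w|\le C/b,\qquad |\partial w/\partial z|\le C/b^2. \tag{12}
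$$

By Minkowski's inequality, such a term has squared $L^2(A)$-norm at most $C/b$, and its derivative has squared norm at most $C/b^3$. Adding variances gives

$$
E\|u\|_2^2\le\frac C{nb},\qquad E\|u'\|_2^2\le\frac C{nb^3}\to0,\qquad u\in\{\hat m,\ \hat e-e_n,\ (\hat d-d_n)/b\}. \tag{13}
$$

Since $\|u\|_\infty\le C(\|u\|_2+\|u'\|_2)$, these three functions tend to zero uniformly in probability. In particular, we may work on the event $\inf_A\hat e\ge c/2$.

For the means, (12) and the boundedness of $e$ give $|e_n'|\le C/b$, $|d_n|\le Cb$ and $|d_n'|\le C$. At distance at least $b$ from the endpoints of $A$, Taylor's formula and the zero mean of $K$ give $|d_n|\le Cb^2$. The rest of $A$ has length $2b$. Hence $\|d_n\|_1\le Cb^2$ and $\|d_n\|_2\le Cb^{3/2}$.

It now follows from (11) that $\|\Delta\|_\infty=o_P(1)$ and

$$
\|\Delta\|_2=O_P\{(nb)^{-1/2}+b^{3/2}\}=o_P(b).
$$

Differentiating (11) gives

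$$
\hat e\Delta'=d_n'+\hat m'+(\hat d-d_n)'-\Delta e_n'-\Delta(\hat e-e_n)'.
$$

The first term on the right is bounded and the others are $o_P(1)$ in $L^2(A)$, which proves (9).

Next, $e_n\Delta-\hat m=\hat d-\Delta(\hat e-e_n)$. By the Cauchy–Schwarz inequality,

$$
\|e_n\Delta-\hat m\|_1\le\|d_n\|_1+C\|\hat d-d_n\|_2+\|\Delta\|_2\|\hat e-e_n\|_2=O_P\{b^2+(b/n)^{1/2}\}=o_P(n^{-1/2}).
$$

Finally, deleting one individual changes $\hat e$ and the numerator $\hat e\hat\alpha$ by at most $C/(nb)=o(n^{-1/2})$, uniformly on $A$. Since $\hat e\ge c/2$ and $\|\hat\alpha\|_\infty=O_P(1)$, this completes the proof of (10). ∎

Fix $C_1$ in (T2) so large that $\Phi$ contains $0$, $1$ and all the functions $\alpha-h(t)$, and, with probability tending to one, all the functions $\hat\alpha-h(t)$. This is possible by (9), since $|h|\le\|\alpha\|_\infty$.

**LEMMA 3.** *The process $\mathbb W_n$ converges weakly in $\ell^\infty(I\times\Phi)$ to a tight, centred Gaussian process with the covariance of*

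$$
\xi(t,\phi)=\int_0^T\phi\{X(s+t)\}Z(s+t)\,L(ds)+\psi_1(t).
$$

*Moreover, $\xi_n(t,\phi)\to\xi(t,\phi)$ in $L^2(P)$ for each $(t,\phi)$, and for every $\delta_n\to0$,*

$$
\sup_{t\in I,\ \|\phi_1-\phi_2\|_\infty\le\delta_n}|\mathbb W_n(t,\phi_1)-\mathbb W_n(t,\phi_2)|=o_P(1). \tag{14}
$$

*Proof.* We check (T1) for the metric $|t_1-t_2|+\|\phi_1-\phi_2\|_\infty$, under which $I\times\Phi$ is totally bounded by (T2). Write $\eta=\eta_{b_2}$.

The functions $g_{n,t}$ are uniformly bounded and uniformly Lipschitz in $t$, because $q$ is and $e_n\ge c$. The total variation of $M$ is at most $1+T\|\alpha\|_\infty$, so $a_n(t)$ has the same two properties. Thus $C(1+\eta)$ is an envelope, and its fourth moment is bounded by (7).

*Condition 1.* By continuity of $q$ and $e$, we have $g_{n,t}\to g_t$ at every interior point of $A$. The martingale isometry and dominated convergence give

$$
P\{a_n(t)-\psi_1(t)\}^2=\int_A(g_{n,t}-g_t)^2\alpha e\to0.
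$$

Together with Lemma 1, this shows that $\xi_n(t,\phi)\to\xi(t,\phi)$ in $L^2(P)$. Hence the covariances converge.

*An increment bound.* Let $V(u)$ be the variation of $Z$ on $[0,u]$, and put

$$
F_n(t)=(1+\eta)^{-1}\int_0^TV(s+t)\,L_{b_2}(ds).
$$

This function is nondecreasing, with values in $[0,V]$. For $t_1\le t_2$, a jump of $Z$ at $v$ contributes to $V(s+t_2)-V(s+t_1)$ only if $s\in[v-t_2,v-t_1]$. Therefore

$$
F_n(t_2)-F_n(t_1)\le V\omega_{b_2}(t_2-t_1). \tag{15}
$$

Every $\phi\in\Phi$ satisfies $|\phi(x)-\phi(y)|\le C_1|x-y|^{1/2}$, and $|Z(s+t_2)-Z(s+t_1)|\le V(s+t_2)-V(s+t_1)$. With (T3) and the envelope, these facts give

$$
|\xi_n(t_1,\phi_1)-\xi_n(t_2,\phi_2)|\le C(1+\eta)\{\|\phi_1-\phi_2\|_\infty+D_n(t_1,t_2)\}, \tag{16}
$$

where

$$
D_n(t_1,t_2)=\min\{1,\ (1+H)(t_2-t_1)^{1/10}+F_n(t_2)-F_n(t_1)\}.
$$

By the Cauchy–Schwarz inequality, (7) and $D_n^4\le D_n$, the right side of (16) has $L^2(P)$-norm at most

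$$
C\|\phi_1-\phi_2\|_\infty+C\{PD_n(t_1,t_2)\}^{1/4}. \tag{17}
$$

*Condition 2.* If $t_2-t_1\le\delta_n$, then (15) gives $D_n(t_1,t_2)\le\min\{1,(1+H)\delta_n^{1/10}+V\omega_{b_2}(\delta_n)\}$. By (7), this bound tends to zero in probability, and hence in mean. Now apply (17).

*Condition 3.* Let $0<\varepsilon<1$. The function $t+PF_n(t)$ is increasing, is continuous by (15), and takes values in $[0,T+E(V)]$. By [A8], we can cut $I$ into at most $C\varepsilon^{-40}$ intervals $[t_j,t_{j+1}]$, on each of which it increases by at most $\varepsilon^{40}$. Then $PD_n(t_j,t_{j+1})\le C\varepsilon^4$. Let $\{\phi_k\}$ be the $\varepsilon$-net from (T2). Since $D_n(t_j,\cdot)$ is nondecreasing, (16) shows that the brackets with endpoints

$$
\xi_n(t_j,\phi_k)\pm C(1+\eta)\{\varepsilon+D_n(t_j,t_{j+1})\}
$$

cover the class. By (17) their sizes are at most $C\varepsilon$. Hence $\log\mathcal N_n(\varepsilon)\le C/\varepsilon$ uniformly in $n$, and the square root of this bound is integrable at zero.

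Thus (T1) applies. By (17), the increment of the limit between $(t,\phi_1)$ and $(t,\phi_2)$ has standard deviation at most $C\|\phi_1-\phi_2\|_\infty$. Weak convergence and the uniform continuity of the limiting paths now give (14). ∎

### S.3. Proof of Theorem 1

All remainders below are uniform in $t\in I$. By (10) and $\mathbb P_n\eta_{b_2}=O_P(1)$, we may replace each $\hat\alpha_i$ in (3) by $\hat\alpha$:

$$
\hat\Gamma(t)\{\hat h(t)-h(t)\}=\mathbb P_nU_n\{t,\hat\alpha-h(t)\}+o_P(n^{-1/2}). \tag{18}
$$

The function $x\mapsto\int_A\{\alpha(z)-h(t)\}q(t,x,z)\,dz$ vanishes at $x_*$ by (1), and its second derivative is bounded by [A3]. As $K$ has mean zero, (5) yields

$$
PU_n\{t,\alpha-h(t)\}=O(b_2^2)=o(n^{-1/2}). \tag{19}
$$

By (5), (10), the boundedness of $q_n$ and Fubini's theorem,

$$
PU_n(t,\hat\alpha-\alpha)=\int_A\frac{\hat m(z)}{e_n(z)}q_n(t,z)\,dz+o_P(n^{-1/2})=\mathbb P_na_n(t)+o_P(n^{-1/2}). \tag{20}
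$$

Write $\mathbb P_n=(\mathbb P_n-P)+P$ in (18) and insert (19) and (20). Since $Pa_n(t)=0$, we obtain (6).

By (9) and (14), we may replace $\hat\alpha$ by $\alpha$ on the right side of (6). Lemma 3 also gives

$$
\hat\Gamma(t)=PU_n(t,1)+n^{-1/2}\{\mathbb W_n(t,1)-\mathbb W_n(t,0)\}=\Gamma(t,x_*)+o_P(1).
$$

Since $\Gamma(t,x_*)$ is bounded away from zero,

$$
n^{1/2}\{\hat h(t)-h(t)\}=\Gamma(t,x_*)^{-1}\,\mathbb W_n\{t,\alpha-h(t)\}+o_P(1).
$$

The leading term is the image of $\mathbb W_n$ under a fixed continuous linear map into $\ell^\infty(I)$. By Lemma 3 it converges weakly to a tight, centred Gaussian process. The covariance is (4), because $\xi\{t,\alpha-h(t)\}=\psi_1(t)+\psi_2(t)$, and this variable has mean zero by (19). ∎

### S.4. Asymptotic covariance operator

The summand $A_i(t)$ in equation (B11) of Bagkavos et al. (2025) is a copy of $\psi_1(t)$. Their summand $B_i(t)$ in (B12) is a copy of $U_n\{t,\alpha-h(t)\}$, except that $h_{X(s)}(t)$ replaces $h(t)$ under the integral. This changes it by at most $Cb_2\eta_{b_2}$, so it converges in $L^2(P)$ to $\psi_2(t)$. Thus (4) is the limiting covariance of their normalized leading terms.

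Their Section B.7 gives the numerator of (4) as $S_1+S_2$. The term $S_1$ equals $E\{\psi_1(t_1)\psi_1(t_2)\}$. The printed $S_2$ conditions on $X(s_1)=X(s_2)=x_*$ but omits the joint density at that point. To see that this matters, multiply the marker and the bandwidths by a constant $\lambda>0$. The estimator, the printed $S_2$ and the ratio $S_1/\{\Gamma(t_1,x_*)\Gamma(t_2,x_*)\}$ are unchanged, whereas $\Gamma$ is divided by $\lambda$. Unless $S_2$ vanishes, the printed covariance therefore depends on the unit of measurement.

The printed formula also takes $E\{\psi_1(t_1)\psi_2(t_2)\}$ to be zero. The following model shows that it need not be.

*Example 1.* Let $X$ be reflected Brownian motion on $A=[0,1]$ with uniform initial law. Take $x_*=1/2$ and $\alpha(x)=1+\theta\cos2\pi x$, where $0<\theta<1$. Given $X$, let the event time $\tau$ have hazard $\alpha\{X(s)\}$. Put $S(s)=1(\tau\ge s)$ and $Z=S$.

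Let $p_t(x,z)$ be the transition density of $X$ killed at $\tau$, and let $r(s,x)=\int_Ap_s(y,x)\,dy$. Then $\gamma(t,s)f(s,s+t,x,z)=r(s,x)p_t(x,z)$. For $t>0$ the kernel $p_t$ is symmetric, smooth, positive and at most $Ct^{-1/2}$. For $\phi=1$ or $\phi=\alpha$, and a standard Brownian motion $B$,

$$
\int_A\phi(z)p_t(x,z)\,dz=E\Big[\phi(x+B_t)\exp\Big\{-\int_0^t\alpha(x+B_v)\,dv\Big\}\Big].
$$

The derivatives of this expression in $x$ are bounded uniformly in $t\in[0,T]$. Hence all the assumptions on the model hold, with $\kappa(t)=Ct^{-1/2}$.

To compute the cross term, approximate $\psi_2(t_2)$ by the summand $B_i(t_2)$ above. For each $s$, split the integral $\psi_1(t_1)$ at $s$ and $s+t_2$. The first part contributes zero by [A2], and the last part contributes zero by the martingale property. In the middle part, $dM(v)=-\alpha\{X(v)\}\,dv$ almost surely on $\{S(s+t_2)=1\}$. Letting $b_2\to0$ gives

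$$
E\{\psi_1(t_1)\psi_2(t_2)\}=-\Gamma(t_2,x_*)\,\mathrm{cov}\Big[\alpha\{X(t_2)\},\int_0^{t_2}(g_{t_1}\alpha)\{X(v)\}\,dv\ \Big|\ X(0)=x_*,\ \tau\ge t_2\Big].
$$

As $\theta\to0$, survival becomes independent of $X$, and $g_{t_1}$ tends to a positive multiple of $p^0_{t_1}(1/2,\cdot)$, where $p^0$ is the transition density without killing. Since $\cos2\pi x$ is an eigenfunction of that semigroup, the cross term divided by $\theta$ tends to a negative multiple of

$$
\int_0^{t_2}\exp\{-2\pi^2(t_2-v)\}\,\mathrm{cov}\bigl[\cos2\pi X(v),\ p^0_{t_1}\{1/2,X(v)\}\bigm|X(0)=1/2\bigr]\,dv.
$$

The function $\cos2\pi z$ is strictly increasing in $|z-1/2|$, while the wrapped normal density $p^0_{t_1}(1/2,z)$ is strictly decreasing in $|z-1/2|$. The covariance under the integral is therefore negative. For fixed $t_1,t_2$ and small $\theta$, it follows that $E\{\psi_1(t_1)\psi_2(t_2)\}>0$.

### S.5. Discussion on Assumption [A8]

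*Proof of Proposition 1(a).* A common Lipschitz constant and the continuity of $\gamma$ give

$$
\mathrm{pr}\{Z(s)=1,\ Z(s+t)=0\}=\gamma(0,s)-\gamma(t,s)\le Ct.
$$

The expected number of downward steps of $Z$ along any finite grid is thus at most $CT$. By monotone convergence, $Z$ has integrable variation on the dyadic points of $[0,T]$. Its left limits along these points define a predictable process that satisfies [A8]. This process is a modification of $Z$, because $Z$ is continuous in probability by [A4]. By Fubini's theorem the two processes almost surely agree at almost every time, so they give the same estimator. ∎

*Proof of Proposition 1(b).* We add a censoring mechanism to Example 1, with $T=5$, that makes $\psi_2(t)$ depend on different coin tosses at very many values of $t$.

*Construction.* Let $\ell$ be the local time measure of $X$ at $x_*$, restricted to $[0,5/2]$ and normalized as an occupation density. Its mean is Lebesgue measure on that interval. For each $m\ge1$, fix $J_m\ge\exp(3^m)$ distinct lags $t_1,\ldots,t_{J_m}$ in $[5/2,3]$, and let $\ell_j$ be the translate of $\ell$ by $t_j$. An integer $R_m$ will be chosen below.

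Independently of each other and of $(X,\tau)$, draw an integer $\nu$ with $\mathrm{pr}(\nu=m)=2^{-m}$, a uniform variable $\sigma$ on $[3,4]$, and fair coins $\epsilon_1,\epsilon_2,\ldots\in\{0,1\}$. If $\nu=m$, divide $W=(\sigma,\sigma+1/m]$ into $2^{R_m}$ equal left-open cells. Assign each cell to the first $j\le J_m$ that maximizes its $\ell_j$-mass, and put $Y=\epsilon_j$ on that cell. Put $Y=1$ outside $W$. Finally, let $Z=SY$ and $N(t)=1(\tau\le t)Y(\tau)$. The process $Z$ is left-continuous with finitely many jumps.

*The assumptions.* Conditions [A1] and [A7] are unaffected. For fixed $u$, the variable $Y(u)$ is independent of $(X,\tau)$, because its conditional mean is $1-\mathrm{pr}(u\in W)/2$. This gives [A2] for $s<3$, with the same $Q_t$ as in Example 1. For $s\ge3$, [A2] follows from the Markov property, since $Y$ depends only on the auxiliary variables and on the marker up to time $5/2$. Hence $h$ is unchanged and [A6] holds.

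For $s\le u$, let $y(s,u)=E\{Y(s)Y(u)\mid X,\tau\}$. This variable lies in $[1/4,1]$, depends only on the marker up to time $5/2$, and is nonrandom if $s\le3$. The function $\gamma(u-s,s)f(s,u,x,z)$ equals $p_{u-s}(x,z)$ multiplied by

$$
y(s,u)r(s,x)\quad(s\le3),\qquad E\bigl[y(s,u)S(5/2)\,p_{s-5/2}\{X(5/2),x\}\bigr]\quad(s>3).
$$

This gives the smoothness in the marker arguments and the lower bounds, including the two derivatives of the joint density assumed in the original [A3]. The functions $\gamma$ are continuous because $Z$ has no fixed discontinuity in $[0,T]$.

It remains to show that $y(s,u)$ is uniformly Lipschitz in $u\ge s+\delta_T$. Condition on $\nu=m$. If $1/m\le\delta_T$, then $W$ cannot contain both $s$ and $u$. The conditional value of $y$ is then

$$
1-\{\mathrm{pr}(s\in W\mid\nu=m)+\mathrm{pr}(u\in W\mid\nu=m)\}/2,
$$

which has Lipschitz constant at most 1. For each of the finitely many other $m$, the event $Y(u)\ne Y(u')$ requires a cell endpoint between $u$ and $u'$. Its probability given $(X,\tau)$ is at most $(2^{R_m}+1)|u-u'|$. Thus [A3] and [A4] hold for every $\delta_T$.

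*Failure of tightness.* The measures $\ell_j$ are almost surely mutually singular. Indeed, for $t_j<t_k$, the set $\{u:X(u-t_j)=x_*\}$ carries $\ell_j$. Its $\ell_k$-mass is $\ell\{s:X(s+t_k-t_j)=x_*\}$, which has mean zero by the Markov property. The sum over cells of the smaller of the $\ell_j$- and $\ell_k$-masses therefore tends to zero as $R_m\to\infty$. So does the $\ell_j$-mass of the cells not assigned to $j$.

On $\{\nu=m\}$ we have

$$
\psi_2(t_j)=\int_0^5[\alpha\{X(u)\}-h(t_j)]S(u)Y(u)\,\ell_j(du).
$$

For $j\ne k$, the difference $\psi_2(t_j)-\psi_2(t_k)$ is an affine function of the coins. As $R_m\to\infty$, the coefficient of $\epsilon_j$ converges almost surely, and in mean square by domination, to

$$
\zeta_j=\int_W[\alpha\{X(u)\}-h(t_j)]S(u)\,\ell_j(du).
$$

Given the marker up to time $5/2$, there is probability at least $c$ that $\tau>5$ and that $X$ stays so close to 0 throughout $[3,5]$ that $\alpha(X)\ge c+\sup_{[5/2,3]}h$. As $W-t_j\subset[0,5/2]$,

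$$
E(\zeta_j^2\mid\nu=m)\ge cE\{\ell_j(W)^2\mid\nu=m\}\ge cm^{-2}.
$$

Taking the conditional variance over the coins, we can therefore choose $R_m$ so that

$$
E[\{\psi_2(t_j)-\psi_2(t_k)\}^2]\ge\varepsilon_m^2,\qquad \varepsilon_m^2=c\,2^{-m}m^{-2},
$$

for all distinct $j,k\le J_m$. The process $\psi_1$ is Lipschitz in $t$. By the pigeonhole principle, at least $c\varepsilon_mJ_m$ of the lags are then $\varepsilon_m/2$-separated in the $L^2(P)$-distance of $\psi_1+\psi_2$.

When $I$ is replaced by a finite subset, the proof of Theorem 1 needs only $V<\infty$, since no partition of $I$ has to be constructed. Any tight Gaussian limit $\mathbb G$ would therefore have covariance (4). Sudakov's inequality states that a centred Gaussian family of $J$ variables with pairwise $L^2$-distances at least $\varepsilon$ has expected maximum at least $c\varepsilon(\log J)^{1/2}$ (Ledoux & Talagrand, 1991, Theorem 3.18). It gives

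$$
E\sup_{t\in I}\Gamma(t,x_*)\mathbb G(t)\ge c\,\varepsilon_m\{\log(c\varepsilon_mJ_m)\}^{1/2}\to\infty\qquad(m\to\infty).
$$

This is impossible, because the norm of a tight Gaussian element is integrable (Ledoux & Talagrand, 1991, Corollary 3.2). ∎

## REFERENCES

ANDREWS, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* **62**, 43–72.

BAGKAVOS, D., ISAKSON, A., MAMMEN, E., NIELSEN, J. P. & PROUST-LIMA, C. (2025). Super-efficient estimation of future conditional hazards based on time-homogeneous high-quality marker information. *Biometrika* **112**, asaf008.

BOSQ, D. (1997). Parametric rates of nonparametric estimators and predictors for continuous time processes. *The Annals of Statistics* **25**, 982–1000.

CASTELLANA, J. V. & LEADBETTER, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Processes and their Applications* **21**, 179–193.

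GEMAN, D. & HOROWITZ, J. (1980). Occupation densities. *The Annals of Probability* **8**, 1–67.

KAC, M. (1949). On distributions of certain Wiener functionals. *Transactions of the American Mathematical Society* **65**, 1–13.

LEDOUX, M. & TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer.

MAMMEN, E. & NIELSEN, J. P. (2007). A general approach to the predictability issue in survival analysis with applications. *Biometrika* **94**, 873–892.

NIELSEN, J. P. (1999). Super-efficient hazard estimation based on high-quality marker information. *Biometrika* **86**, 227–232.

NIELSEN, J. P. (2000). Super-efficient prediction based on high-quality marker information. *ASTIN Bulletin* **30**, 295–303.

NIELSEN, J. P. & LINTON, O. B. (1995). Kernel estimation in a nonparametric marker dependent hazard model. *The Annals of Statistics* **23**, 1735–1748.

REVUZ, D. & YOR, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

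SANDQVIST, O. L. (2026). Event history analysis with time-dependent covariates via landmarking supermodels and boosted trees. arXiv:2601.17605.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

VAN DER VAART, A. W. & VAN ZANTEN, H. (2005). Donsker theorems for diffusions: Necessary and sufficient conditions. *The Annals of Probability* **33**, 1422–1451.

VAN DER VAART, A. W. & WELLNER, J. A. (2007). Empirical processes indexed by estimated functions. In *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes–Monograph Series **55**, 234–252.
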